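\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,booktabs,boxedminipage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hyp}[thm]{Hypothesis}
\newtheorem{red}[thm]{Reduction}
\newenvironment{mybox}{\par\medskip\noindent\begin{boxedminipage}{\linewidth}}
{\end{boxedminipage}\par\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Sep}{Sep}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kq}{\kappa^{\mathrm Q}}
\newcommand{\head}[1]{\par\medskip\textbf{#1}}

\title{Rademacher type and the complexity of estimating operator norms}
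\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brand\~ao and Harrow used covering nets to estimate, to additive error $\delta$, the norm
of a map that factors contractively through $\ell_1$ into a Banach space of type $p$.
Their running time on inputs of length $L$ is $L^{O(\delta^{-p/(p-1)})}$. We prove a
converse. For every infinite-dimensional target space of supremal type $p>1$, the
exponential time hypothesis (ETH) implies that no algorithm can lower the power $p/(p-1)$.
For $p<2$ this remains true when the input is a quantum state and the map begins with a
measurement. Gap-ETH then gives the exponent $\Omega(\delta^{-p/(p-1)}/\log(1/\delta))$ at
every small fixed $\delta$. For $p=2$ these quantum bounds hold after passing to an
equivalent norm.

We also treat two applications. Under Gap-ETH, estimating the maximum output
Schatten-$\alpha$ norm of an entanglement-breaking channel takes time
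$L^{\Omega(\delta^{-1/2}/\log(1/\delta))}$ for every $\alpha>1$, which rules out time
$f(\delta)\poly(L)$. For one-way LOCC measurements on separable states, we show that the
exponent in the running time $\exp(O(\delta^{-2}\log d_1\log d_2))$ is optimal up to a
power $1-o(1)$ when its three factors are polynomially related. This last result assumes
that constant-factor approximation of the injective norm of 3-tensors takes nearly
exponential time, as the conjectured hardness of tensor PCA implies.
\end{abstract}

\section{Introduction}

The operator norm of a linear map $\Lambda:\cA\to\cB$ is the maximum of a convex function
over a convex body, and it is usually hard to compute. Brand\~ao and Harrow~\cite{BH}
found a broad condition under which it can be estimated. Suppose that we are given a
factorization
\begin{equation}\label{eq:fact}
\Lambda(a)=\sum_{i=1}^n x_i^*(a)Y_i,\qquad
\sum_i|x_i^*(a)|\le\|a\|_{\cA},\qquad \|Y_i\|_{\cB}\le1 .
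\end{equation}
The image of the unit ball then consists of averages of the vectors $\pm Y_i$. If $\cB$
has Rademacher type $\gamma>1$, Maurey's sampling argument approximates each of them to
within $\delta$ using $O(\delta^{-\gamma'})$ terms, where $\gamma'=\gamma/(\gamma-1)$.
Enumerating these short averages estimates $\|\Lambda\|$ in time
$L^{O(\delta^{-\gamma'})}$, where $L$ is the length of the input
\cite[Theorems 14 and 23]{BH}.

Type enters this bound through the size of one particular net. We ask whether it governs
the running time of every algorithm, in the following settings.

\head{Operator Norms between Banach Spaces:} Fix the target $\cB$ and let $\cA$ be part
of the input. Define $\kappa_{\cB}(\delta)$ to be the infimum of the $c$ for which error
$\delta$ can be achieved in time $O(L^c)$. The result above says that
$\kappa_{\cB}(\delta)=O(\delta^{-\gamma'})$.

\head{Measured Quantum States:} In the applications of \cite{BH} the input is a density
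matrix $\rho$ and
\begin{equation}\label{eq:quantum}
\Lambda(\rho)=\sum_i\tr(X_i\rho)Y_i,\qquad X_i\ge0,\qquad\sum_iX_i\le I .
\end{equation}
We call these \emph{quantum instances} and write $\kq_{\cB}(\delta)\le\kappa_{\cB}(\delta)$
for their exponent. They could conceivably be much easier. If the $X_i$ commute, for
example, it is enough to try each vector of a common eigenbasis.

\head{Output Purity of Entanglement-Breaking Channels:} If the $Y_i$ are states and
$\sum_iX_i=I$, then \eqref{eq:quantum} is an entanglement-breaking channel. For each
$\alpha>1$, the quantity $\|\Lambda\|_{1\to\alpha}=\max_\rho\|\Lambda(\rho)\|_\alpha$ has a
polynomial-time approximation scheme \cite[Corollary 16]{BH}. The degree of the polynomial
grows as $\delta\to0$, and one would like to know whether it has to.

\head{Optimization over Separable States:} If $0\le Y_i\le I$, then
$M=\sum_iX_i\otimes Y_i$ is a one-way LOCC (1-LOCC) measurement on
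$\bbC^{d_1}\otimes\bbC^{d_2}$. Its largest acceptance probability on a product state,
$h_{\Sep}(M)$, can be estimated in time $\exp(O(\delta^{-2}\log d_1\log d_2))$
\cite{BCY}. Covering nets achieve the same bound when $d_2\le\poly(d_1)$ \cite{BH}.

\subsection{Summary of Results}

Let $\cB$ be infinite-dimensional, and let $p=p(\cB)\in[1,2]$ be the supremum of its types.

\head{Type determines the exponent:} For $p>1$, Gap-ETH implies
$\kappa_{\cB}(\delta)=\Omega(\delta^{-p'})$ (Theorem~\ref{thm:general}). Together with
\cite{BH} this gives $\kappa_{\cB}(\delta)=\delta^{-p'-o(1)}$ for every such space, and
$\Theta(\delta^{-p'})$ if the supremum is attained. ETH alone rules out time
$f(\delta)L^{\delta^{-p'+\eps}}$.

\head{Quantum inputs are nearly as hard as arbitrary ones:} Our main result,
Theorem~\ref{thm:quantum}, is that for $1<p<2$ Gap-ETH implies
\[
\kq_{\cB}(\delta)=\Omega\big(\delta^{-p'}/\log(1/\delta)\big),
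\]
and ETH rules out time $\exp(\delta^{-p'+\eps}\polylog L)$. For $p=2$ both statements hold
for an equivalent norm on $\cB$. For $p=1$ there is no polynomial-time approximation
scheme unless $\mathsf{P}=\mathsf{NP}$. The proof stores $N$ bits in $O((N/k)\log k)$
qubits, so that the mean outcome of one fixed measurement is proportional to the whole
string. The loss in norm is $k^{-1/p'}$, which is also the error of Maurey's argument with
$k$ samples.

\head{No efficient scheme for entanglement-breaking channels:} Under Gap-ETH, the exponent
for $\|\Lambda\|_{1\to\alpha}$ is $\Omega(\delta^{-1/2}/\log(1/\delta))$ for every
$\alpha\in(1,\infty]$. The same holds for 1-LOCC measurements whose $Y_i$ have rank one
(Theorem~\ref{thm:EB}).

\head{One-way LOCC measurements:} We reduce the injective norm of an $N\times N\times N$
tensor to 1-LOCC instances with $\delta^{-2}\log d_1\log d_2=N^{1+o(1)}$, where $N$ may be
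split among the three factors in any fixed positive powers. If constant-factor
approximation of the tensor norm takes time $\exp(N^{1-o(1)})$, the bound of \cite{BCY}
is therefore nearly optimal in all three parameters at once (Theorem~\ref{thm:LOCC}).

\medskip
The bounds for quantum instances with target $\ell_2$ in its usual norm, and for
entanglement-breaking channels, do not match the known algorithms
(Table~\ref{tab:summary}). We prove no lower bound for the $2\to q$ algorithms of
\cite{BH}, and we do not derive Theorem~\ref{thm:LOCC} from ETH.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Problem & nets \cite{BH} & lower bound (Gap-ETH)\\
\midrule
any input space, $1<p\le2$ & $O(\delta^{-p'})$ & $\Omega(\delta^{-p'})$\\
quantum, $1<p<2$ & $O(\delta^{-p'})$ & $\Omega(\delta^{-p'}/\log(1/\delta))$\\
quantum, $p=2$, after renorming & $O(\delta^{-2})$ & $\Omega(\delta^{-2}/\log(1/\delta))$\\
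quantum, target $\ell_2$ & $O(\delta^{-2})$ & $\Omega(\delta^{-2/3}/\log(1/\delta))$\\
entanglement-breaking, $1<\alpha<\infty$ & $O(\delta^{-\max(2,\alpha')})$
 & $\Omega(\delta^{-1/2}/\log(1/\delta))$\\
\bottomrule
\end{tabular}
\caption{The exponent of $L$ in the running time. The first three upper bounds assume that
$\cB$ has type $p(\cB)$.}\label{tab:summary}
\end{table}

\subsection{Comparison with prior work}

The lower bounds that we know for the quantum problems concern other regimes. At a fixed
constant error, ETH gives quasipolynomial hardness for $h_{\Sep}$ and for output norms of
general channels \cite{HM}. Natarajan and Zhang \cite{NZ} extended this to measurements
made separately by the two parties. Their result shows that \cite{BCY} is nearly optimal
at constant $\delta$, but it does not account for the factor $\delta^{-2}$. For
entanglement-breaking channels, hardness was known at inverse-polynomial error
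\cite{BS,BBHKSZ}, which is compatible with time $f(\delta)\poly(L)$. For general $M$,
Jeronimo, Wu and Xu \cite{JWX} recently obtained time $\exp(\tilde O(\sqrt d/\delta))$.
Under its hypothesis, Theorem~\ref{thm:LOCC} shows that this linear dependence on
$1/\delta$ cannot be combined with a polylogarithmic dependence on $d$.

Two recent papers are close in spirit. Ivanov and Kadets \cite{IK} show that the supremal
type gives the optimal rate in Maurey's lemma for every infinite-dimensional space. That is
a statement about short averages, and Theorems~\ref{thm:general} and~\ref{thm:quantum} are
computational counterparts of it. Golowich \cite{Gol} studies the fine-grained complexity
of approximate Nash equilibria and free games, two other problems with net algorithms. In
a free game the verifier chooses the distribution of the questions. A quantum input
chooses its own outcome distribution, and controlling that choice is the main difficulty
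here.

We use several known ideas. Cutting an assignment into blocks is the standard route from
Gap-ETH to parameterized hardness \cite{CCK}. Writing clauses as linear equations on the
signs of a quantum state follows \cite{ABDFS}. The preference of the $2\to p$ norm, $p<2$,
for flat vectors underlies the hardness results of \cite{GRSW,BRS}. The encoding in
Section~\ref{sec:quantum} resembles a quantum random access code \cite{ANTV}, although we
use one fixed measurement and must bound its mean on all states. The leading term in
Lemma~\ref{lem:mean} is the eigenvalue bound for Hamming balls from coding theory
\cite{FT}, and Lemma~\ref{lem:pin} is the conditioning lemma of \cite{Mon,BRSt}.

\subsection{Notation}

Banach spaces are real. A space has type $\gamma$ if, for some $C$, all finite sequences
satisfy $\E\|\sum_i\pm Z_i\|^\gamma\le C^\gamma\sum_i\|Z_i\|^\gamma$ with independent
uniform signs. For matrices, $\|\cdot\|_\alpha$ is the norm of the Schatten class
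$S_\alpha$. We write $L_p^N$ for $\bbR^N$ with the normalized norm
$\|v\|_{L_p}=(\frac1N\sum_c|v_c|^p)^{1/p}$. Constants may depend on $\cB$.

In an instance of \eqref{eq:fact}, the input lists the functionals, together with bounds
comparing $\|\cdot\|_{\cA}$ to the Euclidean norm. As in \cite{BH}, the functions
$\|a\|_{\cA}$ and $\|\sum_iw_iY_i\|_{\cB}$ are available as subroutines. Given a rational
vector and an integer $t$ in unary, a subroutine returns some number within $2^{-t}$ of the
true value. For the targets $\ell_p$ and $S_\alpha$ our reductions can also write the $Y_i$
down, so the lower bounds hold for explicit inputs as well.

ETH says that 3-SAT has no algorithm subexponential in the number of variables, or
equivalently of clauses. A \emph{gap formula} is a 3-CNF formula with $J$ clauses that is
either satisfiable (\emph{case Y}) or has at least $\eta_0J$ clauses violated by every
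assignment (\emph{case N}). Gap-ETH \cite{Din16,MR} says that for some $\eta_0,c_0>0$ the
two cases cannot be distinguished in time $O(2^{c_0J})$. The reductions of
Sections~\ref{sec:warmup}--\ref{sec:EB} are deterministic, and the randomized hypotheses
give the same bounds for randomized algorithms.

\section{Warmup: arbitrary input spaces}\label{sec:warmup}

We start with the case in which the reduction may choose $\cA$. The two lemmas of this
section will be used again for quantum inputs.

\begin{thm}\label{thm:general}
Let $\cB$ be infinite-dimensional with $p=p(\cB)>1$.
\begin{enumerate}
\item Gap-ETH implies $\kappa_{\cB}(\delta)=\Omega(\delta^{-p'})$.
\item ETH implies that no algorithm estimates $\|\Lambda\|$ to within $\delta$ in time
$f(\delta)L^{\delta^{-p'+\eps}}$, for any $\eps>0$ and any computable $f$.
\end{enumerate}
\end{thm}

Say that $\cB$ \emph{contains} a finite-dimensional space $E$ if $E$ embeds linearly in
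$\cB$ with distortion arbitrarily close to 1. The Maurey--Pisier theorem \cite{MP,MS}
states that an infinite-dimensional $\cB$ contains $\ell_q^N$ for all $N$ and all
$q\in[p(\cB),2]$. The case $q=2$ is Dvoretzky's theorem. The embeddings need not be
computable, but this does not matter.\footnote{Nor need $p$ be computable. If it is
irrational, use a rational $q\in(p,2)$ in the reductions. For fixed $\delta$ one can take
$q$ so close to $p$ that $\delta^{-q'}\ge\delta^{-p'}/2$, and in the ETH statements the
difference is absorbed in $\eps$.}

\begin{lem}\label{lem:transfer}
If $\cB$ contains $E$, then an algorithm with error $\delta$ for the target $\cB$ gives
one with error $2\delta$ for the target $E$, using one more bit of precision in each
subroutine call.
\end{lem}
\begin{proof}
Let $t_0$ be the time bound on the instance at hand, and put
$\zeta=\min(\delta,2^{-2t_0-1})$. Choose $U:E\to\cB$ with
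$(1-\zeta)\|v\|\le\|Uv\|\le\|v\|$. Every query $(w,t)$ has $\sum_i|w_i|\le2^{t_0}$ and
$t\le t_0$. Hence a number within $2^{-t-1}$ of $\|\sum_iw_iY_i\|_E$ is a valid answer for
the instance with vectors $UY_i$. The values of the two instances differ by at most
$\zeta$. The map $U$ appears only in this analysis.
\end{proof}

The second lemma turns a formula into a question about sign vectors. Put $\eta=\eta_0/36$.

\begin{lem}\label{lem:R}
Given a gap formula and an integer $N\in[6J,12J]$, one can compute in polynomial time a
rational symmetric $N\times N$ matrix $R$, with $0\le R\le I$ and $\|R\|_{L_p\to L_p}\le2$
for all $p$, such that
\begin{itemize}
\item in case Y, $Rx=x$ for some $x\in\{\pm1\}^N$;
\item in case N, $\|Rx\|_{L_2}^2\le1-\eta$ for all $x\in\{\pm1\}^N$.
\end{itemize}
\end{lem}
\begin{proof}
Let $+1$ mean true. Give each clause $C$ six coordinates: copies of its three variables, a
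reference bit, and two slack bits. Let $w_C$ equal $(\sigma_1,\sigma_2,\sigma_3,-1,-1,-1)$
on these coordinates and zero elsewhere, where the $\sigma_i$ are the signs of the
literals. Partition all $N$ coordinates into classes. The copies of each variable form a
class, the reference bits form a class, and the other coordinates are singletons. Let
$P_1=I-\frac16\sum_Cw_Cw_C^T$, let $P_2$ average over each class, and set
$R=(P_1+P_2)/2$. Both $P_i$ are orthogonal projections with absolute row sums at most 2.
This gives the norm bounds.

In case Y, copy a satisfying assignment and set the reference bits to 1. The literals of
each clause sum to $-1$, $1$ or $3$, so the slack bits can be chosen to make $w_C^Tx=0$.
Then $Rx=x$.

In case N, fix $x$. Let $x'$ be obtained by giving each class its majority value, and
suppose that this changes $h$ coordinates. A class with $a\ge b$ entries of the two signs
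contributes $4ab/(a+b)\ge2b$ to $x^T(I-P_2)x$, so $x^T(I-P_2)x\ge2h$. Suppose that
$w_C^Tx\ne0$ for $g$ clauses. These numbers are even, so $x^T(I-P_1)x\ge2g/3$. Now assign
to each variable its value in $x'$ times the reference bit of $x'$. If $w_C^Tx'=0$, the
literals of $C$ sum to at least $-1$, and $C$ is satisfied. Thus $g+h\ge\eta_0J$, and
$x^T(I-R)x\ge(g+h)/3\ge\eta N$. The claim follows from $R^2\le R$.
\end{proof}

All our uses of Gap-ETH end in the same way. Fix $\delta$, and suppose that large gap
formulas can be mapped in time $2^{O(J/K)}$ to instances whose values in the two cases are
separated by a known interval of length $5\delta$. Suppose also that the subroutines run
in polynomial time. By Lemma~\ref{lem:transfer}, an algorithm with running time $O(L^c)$
then distinguishes the cases in time $2^{O((c+1)J/K)}$. Hence
\begin{equation}\label{eq:endgame}
c+1=\Omega(K).
\end{equation}

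\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Part 1.} Take $N=km$ and split the coordinates into $k$ blocks of length $m$. Let
$\cA$ have coordinates $a_{j,s}$, for $j\in[k]$ and $s\in\{\pm1\}^m$, and norm
$\max_j\sum_s|a_{j,s}|$. Let $s^{(j)}\in\bbR^N$ equal $s$ on block $j$ and zero elsewhere,
so that $\|s^{(j)}\|_{L_p}=k^{-1/p}$. Then
\[
x^*_{j,s}(a)=a_{j,s}/k,\qquad Y_{j,s}=\tfrac12k^{1/p}Rs^{(j)}\in L_p^N
\]
satisfy \eqref{eq:fact}, and $\Lambda$ maps the unit ball onto
$\frac12k^{-1/p'}R[-1,1]^N$. Its norm is attained at a vertex of the cube. Since
$\|\cdot\|_{L_p}\le\|\cdot\|_{L_2}$, the norm is $\frac12k^{-1/p'}$ in case Y and at most
$\sqrt{1-\eta}$ times this in case N. The gap is at least $5\delta$ for some
$k=\Theta(\delta^{-p'})$. The instance has size $2^{O(J/k)}$, so \eqref{eq:endgame} applies
with $K=k$.

\emph{Part 2.} We use the following theorem of \cite{GLRSW}, which was sharpened in
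\cite{BKM}. Under ETH there is a $\theta>0$ such that, for binary constraint satisfaction
problems with $k$ constraints over an alphabet of size $q$, satisfiable instances cannot be
distinguished in time $f(k)q^{k^{1-\eps}}$ from those in which every assignment violates
$\theta k$ constraints.

Let $\cA$ again be a maximum of $k$ $\ell_1$ norms, with one block for each constraint
$\{u,v\}$ and one coordinate for each pair $(a,b)$ that satisfies it. The functionals are
the coordinates divided by $k$. Writing $D_u$ for the degree of $u$, take the vectors
\[
2^{-1/p}\big(D_u^{-1/p'}e_{u,a}+D_v^{-1/p'}e_{v,b}\big)\in\ell_p .
\]
They are nonnegative, so $\|\Lambda\|$ is attained by choosing one pair in each block with
coefficient $+1$. Let $n_{u,a}$ count the chosen pairs that give $u$ the value $a$, and put
$\mu_u=\max_an_{u,a}/D_u$. By concavity,
\[
k^{p-1}\|\Lambda\|^p=\frac1{2k}\sum_uD_u^{1-p}\sum_an_{u,a}^p
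\le\sum_u\frac{D_u}{2k}\mu_u^{p-1}\le\Big(\sum_u\frac{D_u}{2k}\mu_u\Big)^{p-1}.
\]
A satisfying assignment gives $\|\Lambda\|=k^{-1/p'}$. In general, the plurality assignment
violates at most $\sum_uD_u(1-\mu_u)$ constraints. In the other case we therefore have
$\|\Lambda\|\le k^{-1/p'}(1-\theta/2)^{1/p'}$. So some $\delta=\Theta(k^{-1/p'})$
distinguishes the cases. Since $L=\poly(k,q)$, the stated running time would contradict
the quoted theorem.
\end{proof}

\section{Lower bound for quantum inputs}\label{sec:quantum}

In Section~\ref{sec:warmup}, the norm of $\cA$ limited each block to weight $1/k$. The
obvious quantum substitute is the state $k^{-1/2}\sum_j|j\rangle|s_j\rangle$, but it gives
no such control. A Hilbert space containing all these states also contains their
differences. Some differences are supported on one block, and they can have much larger
value than the intended inputs.

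Instead we use many blocks of length $k$, with one small register for each. Every outcome
will have exactly one nonzero entry in each block, whatever the input state is.

\begin{mybox}
\begin{red}[Quantum instance with target $L_p^N$]\label{red:quantum}\mbox{}
\begin{description}
\item[Input:] The matrix $R$ of Lemma~\ref{lem:R}, where $N=mk$ and $k\ge4$ is a square.
\item[Output:] A measurement $\{X_y\}$ on $(\bbC^{k+1})^{\otimes m}$ and vectors $Y_y$.
\end{description}
\begin{enumerate}
\item On $\bbC^{k+1}$, with basis $e_0,\dots,e_k$, define
$X_{c,s}=\frac12(e_0/\sqrt k+se_c)(e_0/\sqrt k+se_c)^\dagger$ for $c\in[k]$ and $s=\pm1$.
\item For $y=(s_1e_{c_1},\dots,s_me_{c_m})\in(\bbR^k)^m$, set
$X_y=X_{c_1,s_1}\otimes\dots\otimes X_{c_m,s_m}$ and $Y_y=\frac12k^{1/p}Ry$.
\end{enumerate}
\end{red}
\end{mybox}

\begin{thm}\label{thm:quantum}
Let $\cB$ be infinite-dimensional, let $p=p(\cB)$, and consider the statements
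\begin{itemize}
\item[(a)] Gap-ETH implies $\kq_{\cB}(\delta)=\Omega(\delta^{-p'}/\log(1/\delta))$;
\item[(b)] ETH implies that quantum instances cannot be estimated to within $\delta$ in
time $\exp(\delta^{-p'+\eps}\polylog L)$, for any $\eps>0$.
\end{itemize}
If $1<p<2$, both hold. If $p=2$, both hold for some equivalent norm on $\cB$. They also
hold for a space $\cE$ that is $\sqrt2$-isomorphic to $\ell_2$ and has modulus of
smoothness $\rho_{\cE}(\tau)\le\tau^2$. If $p=1$, then for some $\delta>0$ there is no
polynomial-time algorithm for quantum instances unless $\mathsf{P}=\mathsf{NP}$.
\end{thm}

\subsection{Consequences of Theorem~\ref{thm:quantum}}

Combining the theorem with \cite[Theorem 23]{BH} gives a characterization.

\begin{cor}
Assume $\mathsf{P}\ne\mathsf{NP}$. Quantum instances with an infinite-dimensional target
$\cB$ have a polynomial-time additive approximation scheme if and only if $\cB$ has some
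type $\gamma>1$.
\end{cor}

For $1<p<2$ the spaces $\ell_p$ and $S_p$ have type $p$ and no larger type. Their exponent
is therefore determined, under Gap-ETH, up to a factor $O(\log(1/\delta))$.

Theorem 14 of \cite{BH} assumes a quadratic modulus of smoothness and gives time
$d^{O(\delta^{-2})}$, where $d$ is the dimension of the input state. The space $\cE$ meets
that assumption, and Reduction~\ref{red:quantum} has $L=\poly(d)$. So under Gap-ETH the
exponent in that theorem is also optimal up to a logarithm.

\subsection{Proof of Theorem~\ref{thm:quantum}}

The first lemma describes the mean outcomes that the measurement can produce.

\begin{lem}\label{lem:gadget}
The operators $X_y$ are positive semidefinite and sum to $I$. For a state $\rho$, let
$z(\rho)=k\sum_y\tr(X_y\rho)\,y$. Then $\|z(\rho)\|_{L_2}\le1$ for all $\rho$, and every
$x\in\{\pm1\}^N$ equals $z(\rho)$ for some $\rho$.
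\end{lem}
\begin{proof}
We have
\[
X_{c,+}+X_{c,-}=\tfrac1ke_0e_0^\dagger+e_ce_c^\dagger,\qquad
X_{c,+}-X_{c,-}=\tfrac1{\sqrt k}(e_0e_c^\dagger+e_ce_0^\dagger).
\]
The first identity gives $\sum_yX_y=I$. By the second, block $j$ of $z(\rho)$ has entries
$2\sqrt k\operatorname{Re}\sigma_{0c}$, where $\sigma$ is the reduced state of register
$j$. This holds even if $\rho$ is entangled across the registers. Positivity of $\sigma$
gives $\sum_{c\ge1}|\sigma_{0c}|^2\le\sigma_{00}(1-\sigma_{00})\le\frac14$. Each block thus
has squared Euclidean length at most $k$, which proves the bound. To obtain $x$, put
register $j$ in the state $(e_0+k^{-1/2}\sum_cx_{j,c}e_c)/\sqrt2$.
\end{proof}

We next need a target norm that is noticeably larger on sign vectors than on unit vectors
of $L_2$ with smaller $L_1$ norm. For $p<2$ the $L_p$ norm has this property. For $p=2$ we
use the space $E_N$, which is $\bbR^N$ with the norm
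\[
\|v\|_E^2=\min_{v=a+w}\ (\|a\|_{L_1}+\|a\|_{L_2})^2+\|w\|_{L_2}^2 .
\]
It can be evaluated by convex programming, and
$\|v\|_{L_2}/\sqrt2\le\|v\|_E\le\|v\|_{L_2}$.

\begin{lem}\label{lem:flat}
Every $x\in\{\pm1\}^N$ has $\|x\|_{L_p}=1$ and $\|x\|_E^2\ge\frac45$. In case N, every $z$
with $\|z\|_{L_2}\le1$ satisfies
\[
\|Rz\|_{L_p}\le(1-\eta)^{1/p-1/2}\quad(1\le p<2),\qquad
\|Rz\|_E^2\le\tfrac45(1-\eta/10).
\]
\end{lem}
\begin{proof}
If $x=a+w$, then
$1=\frac1Nx^T(a+w)\le\frac12(\|a\|_{L_1}+\|a\|_{L_2})+\|w\|_{L_2}$. By Cauchy--Schwarz,
$1\le\frac54\|x\|_E^2$.

Let $v=Rz$. Then $\|v\|_{L_2}\le1$, and by the symmetry of $R$,
\[
\|v\|_{L_1}=\max_{x\in\{\pm1\}^N}\tfrac1N(Rx)^Tz\le\sqrt{1-\eta}.
\]
H\"older's inequality $\|v\|_{L_p}\le\|v\|_{L_1}^{2/p-1}\|v\|_{L_2}^{2-2/p}$ gives the
first bound. For the second, take $a=v/5$. This gives
$25\|v\|_E^2\le(1+\sqrt{1-\eta})^2+16\le20-2\eta$.
\end{proof}

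The last lemma supplies targets that contain the spaces $E_N$. Let $\cE$ be their
$\ell_2$ direct sum, which is $\sqrt2$-isomorphic to $\ell_2$.

\begin{lem}\label{lem:renorm}
Unit vectors $v,h\in\cE$ satisfy $\frac12(\|v+\tau h\|+\|v-\tau h\|)\le1+\tau^2$; that is,
$\rho_{\cE}(\tau)\le\tau^2$. Moreover, every infinite-dimensional Banach space has an
equivalent norm in which it contains every $E_N$ isometrically.
\end{lem}
\begin{proof}
For $v,h\in E_N$, add $\pm h$ to the term $w$ of an optimal decomposition of $v$. This
gives
\[
\|v+h\|_E^2+\|v-h\|_E^2\le2\|v\|_E^2+2\|h\|_{L_2}^2\le2\|v\|_E^2+4\|h\|_E^2 .
\]
The inequality passes to the direct sum. It bounds the average in the statement by
$\sqrt{1+2\tau^2}\le1+\tau^2$.

For the second claim, apply Dvoretzky's theorem repeatedly in subspaces of finite
codimension, as in Mazur's construction of a basic sequence. This gives a subspace $Z$ with
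a finite-dimensional decomposition $(F_N)$, where $F_N$ is 2-isomorphic to $\ell_2^N$ and
the coordinate projections $Q_N:Z\to F_N$ are uniformly bounded. Choose isomorphisms
$U_N:F_N\to E_N$ with $\|v\|\le\|U_Nv\|_E\le3\|v\|$. Then
$\max(\|v\|,\sup_N\|U_NQ_Nv\|_E)$ is an equivalent norm on $Z$ that makes each $U_N$ an
isometry. Finally, an equivalent norm on a subspace extends to one on the whole space:
take the convex hull of its unit ball and a sufficiently small ball of the original norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
By Lemmas~\ref{lem:transfer} and~\ref{lem:renorm}, it is enough to use the target $L_p^N$
when $p<2$ and $E_N$ when $p=2$. Each outcome of Reduction~\ref{red:quantum} has
$\|y\|_{L_p}=k^{-1/p}$, so $\|Y_y\|\le1$ in either target. Also
\[
\Lambda(\rho)=\tfrac12k^{-1/p'}Rz(\rho).
\]
By Lemmas~\ref{lem:R}, \ref{lem:gadget} and~\ref{lem:flat}, the values in cases Y and N
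are separated by $\omega k^{-1/p'}$, where $\omega>0$ depends only on $p$ and $\eta$. The
dimension is $(k+1)^m$ and there are $(2k)^m$ outcomes. The instance can thus be written
down in time $2^{O(m\log k)}$.

For (a), take the largest square $k$ with $\omega k^{-1/p'}\ge5\delta$, and let
$N\in[6J,12J]$ be a multiple of $k$. Then $k=\Theta(\delta^{-p'})$, and
\eqref{eq:endgame} applies with $K=k/\log k$.

For (b), the PCP theorem of \cite{Din07} converts a formula with $J_0$ clauses into a gap
formula with $J=J_0\polylog J_0$ clauses and constant $\eta_0$. Take $m=1$ and let $k=N$ be
a square. Then $L=\poly(N)$ and $\delta=\Theta(N^{-1/p'})$. The stated running time would
be $\exp(N^{1-\eps/p'}\polylog N)=2^{o(J_0)}$.

For $p=1$, this last reduction runs in polynomial time and has the constant gap $\omega$.
\end{proof}

\section{Lower bound for entanglement-breaking channels}\label{sec:EB}

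The vectors $Y_y$ of Section~\ref{sec:quantum} are not quantum states. We will see that
states can emulate a Euclidean target, but a Euclidean norm does not favor sign vectors.
We therefore build that preference into the input space.

For a function $f:\{\pm1\}^N\to\bbC$ with $\E|f|^2=1$, let $\mu_f$ be the distribution with
density $|f|^2$ relative to the uniform one. Our input states are such functions of low
degree. Call a multiset $\Omega\subseteq\{\pm1\}^N$ \emph{$t$-wise independent} if every
polynomial of degree at most $t$ has the same average on $\Omega$ as on the cube.

\begin{mybox}
\begin{red}[Entanglement-breaking channel]\label{red:EB}\mbox{}
\begin{description}
\item[Input:] The matrix $R$ of Lemma~\ref{lem:R}, with $N$ a large square, and a rational
$\eps\in(0,1/8]$.
\item[Output:] A channel $\Lambda(\rho)=\sum_{y\in\Omega}\tr(X_y\rho)Y_y$.
\end{description}
\begin{enumerate}
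\item Let the input space consist of the polynomials of degree at most
$m=\lfloor\eps N\rfloor-\sqrt N$.
\item Choose a $(2m+2)$-wise independent $\Omega$, and define $X_y$ by
$\langle f,X_yf\rangle=|f(y)|^2/|\Omega|$.
\item Put $\phi_y=\frac1{\sqrt2}(1,Ry/\sqrt N)\in\bbR^{1+N}$ and
$Y_y=\phi_y\phi_y^T\oplus(1-\|\phi_y\|^2)I_N/N$.
\end{enumerate}
\end{red}
\end{mybox}

\begin{thm}\label{thm:EB}
Assume Gap-ETH. There are $c,\delta_0>0$ such that, for each $\delta<\delta_0$, neither of
the following can be estimated to within $\delta$ in time
$O(L^{c\delta^{-1/2}/\log(1/\delta)})$, even when the $X_i$ and $Y_i$ are given:
\begin{enumerate}
\item $\|\Lambda\|_{1\to\alpha}$ for entanglement-breaking channels, for any fixed
$\alpha\in(1,\infty]$;
\item $h_{\Sep}(\sum_iX_i\otimes Y_i)$ for 1-LOCC measurements in which each $Y_i$ has
rank one.
\end{enumerate}
Moreover, $\kq_{\cB}(\delta)=\Omega(\delta^{-2/3}/\log(1/\delta))$ for every
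infinite-dimensional $\cB$.
\end{thm}

Put $\lambda=2\sqrt{\eps(1-\eps)}$. The first lemma rests on the fact that the mean of
$\mu_f$ has $L_2$ norm at most $\lambda$, with near equality only if it is close to
$\lambda$ times a sign vector.

\begin{lem}\label{lem:mean}
Let $z$ be the mean of $\mu_f$. In case N, every $f$ of degree at most $\eps N$ has
$\|Rz\|_{L_2}^2\le\lambda^2-\eta\lambda^4/16$. In case Y, some $f$ of degree at most $m$
has $\|Rz\|_{L_2}^2\ge\lambda^2-o(1)$ as $N\to\infty$.
\end{lem}
\begin{proof}
Fix a coordinate $c$, and write $f=f_0+y_cf_1$ with $f_0,f_1$ independent of $y_c$. Put
$I_c=\E|f_1|^2$. Then $z_c=2\operatorname{Re}\E\bar f_0f_1$, so $z_c^2\le4I_c(1-I_c)$.
Hence $I_c\ge g(z_c^2)$, where $g(u)=(1-\sqrt{1-u})/2$. Since $\sum_cI_c\le\deg f$,
\[
\frac1N\sum_cg(z_c^2)\le\eps=g(\lambda^2).
\]
We have $g''\ge1/8$, so
$g(u)\ge g(\lambda^2)+g'(\lambda^2)(u-\lambda^2)+(u-\lambda^2)^2/16$ on $[0,1]$. Also
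$0<g'(\lambda^2)=1/(4-8\eps)\le1/2$. Let $x\in\{\pm1\}^N$ be a vector of signs of $z$.
Averaging over $c$ gives
\[
\lambda^2-\|z\|_{L_2}^2\ge\frac1{8N}\sum_c(z_c^2-\lambda^2)^2
\ge\frac{\lambda^2}8\|z-\lambda x\|_{L_2}^2 .
\]
The function $\Delta(v)=(\|v\|_{L_2}^2-\|Rv\|_{L_2}^2)^{1/2}$ is a seminorm bounded by
$\|v\|_{L_2}$. In case N it follows that
$\lambda\sqrt\eta\le\Delta(\lambda x)\le\Delta(z)+\|z-\lambda x\|_{L_2}$. Therefore
\[
\lambda^2-\|Rz\|_{L_2}^2=\lambda^2-\|z\|_{L_2}^2+\Delta(z)^2
\ge\frac{\lambda^2}8\big(\|z-\lambda x\|_{L_2}^2+\Delta(z)^2\big)
\ge\frac{\eta\lambda^4}{16}.
\]

In case Y, take a sign vector with $Rx=x$ and put $\eps_1=\eps-N^{-1/3}$. The function
$\prod_c(\sqrt{1-\eps_1}+\sqrt{\eps_1}\,x_cy_c)$ gives the mean
$2\sqrt{\eps_1(1-\eps_1)}\,x$. Its Fourier weight is distributed over the degrees as
$\mathrm{Bin}(N,\eps_1)$, so by Chebyshev's inequality the weight above degree $m$ is
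$o(1)$. Truncating at degree $m$ and normalizing changes the distribution by $o(1)$ in
total variation, and hence changes each $z_c$ by $o(1)$.
\end{proof}

The output of the channel also depends on the covariance of $\mu_f$. We remove this
dependence by conditioning. Let
$\xi(\mu)^2=N^{-2}\sum_{c,c'}\Cov_\mu(y_c,y_{c'})^2$.

\begin{lem}[\cite{Mon,BRSt}]\label{lem:pin}
For every distribution $\mu$ on $\{\pm1\}^N$ and every integer $r\ge1$, there is a set $S$
of at most $r$ coordinates such that $\E_{y_S}\,\xi(\mu\,|\,y_S)^2\le1/r$.
\end{lem}
\begin{proof}
Condition successively on $r$ independent uniform coordinates. Conditioning on $y_{c'}$
lowers the expected variance of $y_c$ by
$\Var(\E[y_c|y_{c'}])\ge\Cov(y_c,y_{c'})^2$. Each step thus lowers the expected average
variance by at least the current expected value of $\xi^2$. The total decrease is at
most 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:EB}]
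We first bound the size of the instance. Let $t$ be least with
$2^t>\sum_{i\le2m+1}\binom Ni$. Greedily choose $h_1,\dots,h_N\in\mathbb F_2^t$ so that
each differs from all sums of at most $2m+1$ earlier ones. Any $2m+2$ of them are linearly
independent. Hence the strings $((-1)^{h_c\cdot v})_c$, for $v\in\mathbb F_2^t$, form a
suitable $\Omega$. The whole reduction takes time $2^{O(\eps\log(1/\eps)N)}$.

Independence gives $\sum_yX_y=I$, and each $Y_y$ is a state because $\|\phi_y\|\le1$. The
entries of $Y_y$ are quadratic in $y$, so $\Lambda(ff^\dagger)=\E_{\mu_f}Y_y$, with the
expectation taken over the whole cube. For any distribution $\mu$ with mean $z$,
\[
\E_\mu Y_y=(\phi_z\phi_z^T\oplus0)+G,\qquad
G=0\oplus\frac{R\Cov_\mu R}{2N}\oplus\frac{1-\E_\mu\|\phi_y\|^2}{N}I_N .
\]
Here $G\ge0$, $\tr G\le1$ and $\|G\|_\infty\le\xi(\mu)+1/N$. Consequently
\begin{equation}\label{eq:sandwich}
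0\le\|\E_\mu Y_y\|_\alpha-\tfrac12\big(1+\|Rz\|_{L_2}^2\big)
\le\big(\xi(\mu)+1/N\big)^{1-1/\alpha}.
\end{equation}
In case Y, Lemma~\ref{lem:mean} now gives
$\|\Lambda\|_{1\to\alpha}\ge(1+\lambda^2)/2-o(1)$.

In case N it is enough, by convexity, to consider a pure input $f$. Apply
Lemma~\ref{lem:pin} to $\mu_f$ with $r=\sqrt N$. The conditional distribution given $y_S=s$
is $\mu_{f_s}$, where $f_s$ is proportional to $f\cdot1[y_S=s]$ and has degree at most
$m+r\le\eps N$. So Lemma~\ref{lem:mean} applies to every $f_s$. Averaging
\eqref{eq:sandwich} over $s$, and using the triangle inequality and Jensen's inequality,
\[
\|\Lambda(ff^\dagger)\|_\alpha\le\frac{1+\lambda^2}2-\frac{\eta\lambda^4}{32}
+\big(N^{-1/4}+1/N\big)^{1-1/\alpha}.
\]
Since $\lambda^2\ge3\eps$, the gap exceeds $\eta\eps^2/4$ for large $N$. Choose
$\eps=\Theta(\sqrt\delta)$ and apply \eqref{eq:endgame} with $K=1/(\eps\log(1/\eps))$. This
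proves Part 1. Only the threshold for large $N$ depends on $\alpha$.

For Part 2, take $M=\sum_yX_y\otimes\phi_y\phi_y^T$. Then
$h_{\Sep}(M)=\max_f\|\E_{\mu_f}\phi_y\phi_y^T\|_\infty$, and the same bounds hold with the
last block of $G$ omitted.

For the final claim, use the outputs $Ry\in L_2^N$. The value is $\max_f\|Rz\|_{L_2}$,
which is at least $\lambda-o(1)$ in case Y and at most $\lambda-\eta\lambda^3/32$ in
case N. Choose $\eps=\Theta(\delta^{2/3})$ and apply Dvoretzky's theorem and
\eqref{eq:endgame}.
\end{proof}

\section{Lower bound for one-way LOCC measurements}\label{sec:LOCC}

For general 1-LOCC measurements the target is $S_\infty^{d_2}$, and we want to account for
the dependence on $d_1$, $d_2$ and $\delta$ together. We need a different assumption.

\begin{hyp}\label{hyp:tensor}
For no $\eps>0$ can a randomized algorithm running in time $\exp(O(N^{1-\eps}))$
approximate within a factor $24$ the injective norm
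$\max_{\|u\|=\|v\|=\|w\|=1}\langle T,u\otimes v\otimes w\rangle$ of real
$N\times N\times N$ tensors with entries of $\poly(N)$ bits.
\end{hyp}

Such an algorithm would distinguish a Gaussian tensor, whose norm is $\Theta(\sqrt N)$,
from one with an added rank-one spike of norm $C\sqrt N$ for a large constant $C$. The
conjectured tradeoff between time and signal in tensor PCA says that this takes time
$\exp(N^{1-o(1)})$; see \cite[Section 2.6]{WEM} and the low-degree lower bound in
\cite{KWB}. That conjecture therefore implies the hypothesis.

Replace each slice $A_c$ of the tensor by
$T_c=\left(\begin{smallmatrix}0&A_c\\A_c^T&0\end{smallmatrix}\right)$, and write
$T(y)=\sum_cy_cT_c$. The injective norm is then $\|T\|=\max_{\|b\|=1}\|T(b)\|$. In this
section vector norms are unnormalized, and $\gamma_N$ is the standard Gaussian measure on
$\bbR^N$.

\begin{mybox}
\begin{red}[1-LOCC measurement from a tensor]\label{red:LOCC}\mbox{}
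\begin{description}
\item[Input:] A tensor with $\|T\|\le1$, and positive integers $m_1,m_2$ with
$m_1m_2\le N$.
\item[Output:] The accepting operator $M_0$ of the following test.
\end{description}
\begin{enumerate}
\item Alice's space consists of the polynomials of degree at most $m_1$ in
$L_2(\gamma_N)$. On the state $f$, she obtains an outcome $y$ with law
$|f|^2\gamma_N$ and sends it to Bob.
\item Bob's space is $(\bbC^{2N})^{\otimes m_2}$. Let
$H(y)=\frac1{m_2}\sum_jT(y)^{(j)}$, where $T(y)^{(j)}$ acts on factor $j$. He accepts with
the operator $Y(y)=\frac12(I+\sin(\theta H(y)))$, where $\theta=\frac15\sqrt{m_2/N}$.
\end{enumerate}
\end{red}
\end{mybox}

\begin{thm}\label{thm:LOCC}
Assume Hypothesis~\ref{hyp:tensor}, and let $s_1,s_2,s_3$ be positive rationals with sum 1.
Consider explicitly decomposed 1-LOCC measurements with
\[
\log d_1=N^{s_1+o(1)},\qquad\log d_2=N^{s_2+o(1)},\qquad\delta^{-2}=\Theta(N^{s_3}).
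\]
For no $\eps>0$ can $h_{\Sep}$ be estimated to within $\delta$ on these instances in time
$\poly(L)\exp\big((\delta^{-2}\log d_1\log d_2)^{1-\eps}\big)$.
\end{thm}

The operator $\theta H(y)$ may have norm as large as order $\sqrt{m_2}$, so it cannot
itself define a test. The sine makes it bounded. On the intended state $\theta H(y)$ is
typically small and the sine is nearly linear, while on every state the sine preserves the
Lipschitz constant in $y$.

\begin{lem}\label{lem:sine}
With $\tau=\sqrt{m_1m_2/N}$, we have
\[
\frac{\tau\|T\|}{20}-e^{-m_1/6}\le h_{\Sep}(M_0)-\frac12\le\frac{\tau\|T\|}5 .
\]
\end{lem}
\begin{proof}
For a unit vector $\beta$ in Bob's space, put
$F(y)=\operatorname{Im}\langle\beta,e^{i\theta H(y)}\beta\rangle$. The state
$f\otimes\beta$ is accepted with probability $\frac12+\frac12\int F|f|^2d\gamma_N$.

\emph{Upper bound.} The function $F$ is odd, so it has Gaussian mean zero. It is Lipschitz
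with constant $\ell=\theta\|T\|$, because $\|e^{iA}-e^{iA'}\|\le\|A-A'\|$ for Hermitian
$A,A'$. We use the entropy argument of \cite{BG}. Gaussian concentration gives
$\int e^{sF}d\gamma_N\le e^{s^2\ell^2/2}$. The logarithmic Sobolev inequality \cite{Gross}
gives
\[
\int|f|^2\ln|f|^2\,d\gamma_N\le2\int\|\nabla f\|^2d\gamma_N\le2m_1 .
\]
By the variational formula for relative entropy,
$s\int F|f|^2d\gamma_N\le2m_1+s^2\ell^2/2$ for all $s>0$. Optimizing over $s$ gives
$\int F|f|^2d\gamma_N\le2\ell\sqrt{m_1}=2\tau\|T\|/5$.

\emph{Lower bound.} Choose unit vectors with $T(b)u=\|T\|u$, and let
$\beta=u^{\otimes m_2}$. Let $g\sim\gamma_N$ and $0\le s\le\sqrt{m_1}$, and abbreviate
$H=H(g+sb)$. Duhamel's formula gives
\[
\frac d{ds}F(g+sb)=\theta\int_0^1\operatorname{Re}
\big\langle e^{-iw\theta H}\beta,\,H(b)e^{i(1-w)\theta H}\beta\big\rangle\,dw
\ge\theta\|T\|\big(1-\theta\|H\beta\|\big).
\]
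Here we used $\langle\beta,H(b)\beta\rangle=\|H(b)\|=\|T\|$ and
$\|e^{itH}\beta-\beta\|\le|t|\|H\beta\|$. Since $\beta$ is a product state,
\[
\E\|H(g)\beta\|^2\le\sum_c\langle u,T_cu\rangle^2+\frac1{m_2}\sum_c\|T_cu\|^2
\le1+\frac N{m_2}.
\]
Hence $\E\|H\beta\|\le\sqrt{m_1}+\sqrt{1+N/m_2}\le\frac52\sqrt{N/m_2}=1/(2\theta)$.
Integrating over $s$, and using $\E F(g)=0$, we get
\[
\E F(g+\sqrt{m_1}\,b)\ge\tfrac12\theta\sqrt{m_1}\|T\|=\tau\|T\|/10 .
\]
The vector $g+\sqrt{m_1}\,b$ has law $f_0^2\gamma_N$, where
$f_0(y)=\exp(\sqrt{m_1}\langle b,y\rangle/2-m_1/4)$. The Hermite weight of $f_0$ is
distributed over the degrees as a Poisson variable of mean $m_1/4$. The weight above degree
$m_1$ is thus at most $2^{-m_1}e^{m_1/4}\le e^{-m_1/3}$. The normalized truncation of $f_0$
lies in Alice's space and is within trace distance $e^{-m_1/6}$ of $f_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LOCC}]
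Take $m_i=\lceil N^{s_i}\rceil$ for $i=1,2$, and $\delta=\tau/200$. Then
$d_1=\binom{N+m_1}{m_1}$, $d_2=(2N)^{m_2}$ and $\delta$ have the stated sizes. Alice's
measurement has continuous outcomes, so we apply Lemma~\ref{lem:sparse} with $\zeta=1/N$ to
obtain a finite one. This takes time $\exp(N^{\max(s_1,s_2)+o(1)})$. For large $N$ we have
$2\zeta+e^{-m_1/6}<\tau/300$.

Let $\hat h$ be an estimate of the resulting value to within $\delta$. By
Lemma~\ref{lem:sine},
\[
\|T\|>\tfrac12\ \Longrightarrow\ \hat h>\tfrac12+\tfrac\tau{60}
\ \Longrightarrow\ \|T\|\ge\tfrac1{24}.
\]
Given a nonzero tensor, use its Frobenius norm to scale it so that
$1/\poly(N)\le\|T\|\le1$. Compute $\hat h$. If $\hat h\le\frac12+\frac\tau{60}$, double $T$
and repeat; this preserves $\|T\|\le1$. After $O(\log N)$ rounds the procedure stops, and
then $\|T\|\in[1/24,1]$. Taking medians makes the failure probability of each estimate
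negligible. An estimator with the stated running time would therefore contradict
Hypothesis~\ref{hyp:tensor}.
\end{proof}

\appendix
\section{Sparsification}

This appendix adapts the sampling argument of \cite[Lemma 7]{BH} to the continuous
measurement of Reduction~\ref{red:LOCC}.

\begin{lem}\label{lem:sparse}
Given $\zeta\in(0,1)$, a randomized algorithm running in time $\poly(d_1,d_2,1/\zeta)$
outputs a 1-LOCC decomposition $M=\sum_{i=1}^nX_i\otimes Y_i$ such that
$\|M-M_0\|\le2\zeta$, except with probability $\zeta$.
\end{lem}
\begin{proof}
Let $h(y)\in\bbR^{d_1}$ list the orthonormal Hermite polynomials of degree at most $m_1$.
Then $\int hh^Td\gamma_N=I$ and $M_0=\int hh^T\otimes Y\,d\gamma_N$. The probability
measure $\|h\|^2\gamma_N/d_1$ is a uniform mixture of $d_1$ explicit product measures, so
it can be sampled one coordinate at a time. Draw $y_1,\dots,y_n$ from it independently, and
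set
\[
X_i'=\frac{d_1}n\,\frac{h(y_i)h(y_i)^T}{\|h(y_i)\|^2},\qquad Y_i=Y(y_i).
\]
The sums $\sum_iX_i'$ and $\sum_iX_i'\otimes Y_i$ have means $I$ and $M_0$. Their terms
have Frobenius norm at most $d_1\sqrt{d_2}/n$. By Chebyshev's inequality, some
$n=O(d_1^2d_2/\zeta^3)$ puts both sums within $\zeta/2$ of their means, except with
probability $\zeta/2$. The remaining slack covers sampling and rounding to polynomially
many bits, which can be done while keeping $X_i'\ge0$ and $0\le Y_i\le I$. Finally put
$X_i=X_i'/(1+\zeta)$. Then $\sum_iX_i\le I$, and this rescaling changes the operator by at
most $\zeta$.
\end{proof}

\end{document}
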